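# STRONG MIXING OF GAUSSIAN TIME SERIES FROM CONDITIONS ON FINITE BLOCKS

Claude

*Autonomous unpublished manuscript*

Let $X_t$ be a real valued stationary Gaussian series, and let $\chi(p)\downarrow0$ bound the strong mixing coefficient between two blocks of length $p$ separated by a gap of length $p$. If the spectral measure has no zero of infinite order and $\sum\chi(p)^2/p<\infty$, the series is strong mixing, and polynomial rates are preserved. The spectral condition is necessary and the summability condition is sharp. With blocks of length $p^4$, the same conclusion needs no spectral condition. Among spectral measures without zeros of infinite order, we also characterize those for which the blocks of length $p$ are asymptotically independent. This is a finite block counterpart of the Helson–Sarason theorem.

*AMS subject classifications.* Primary 60G10, 60G15; secondary 62M10, 62M15.
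*Key words and phrases.* Strong mixing, local transitivity, spectral measure, canonical correlation.

## 1. Introduction

Let $X_t$, $t=0,\pm1,\dots$, be a real valued, centered, stationary Gaussian series with positive variance. Its spectral measure $\mu$ is defined by $EX_0X_k=\int e^{ik\lambda}d\mu(\lambda)$. Write $\mathscr F_s^t$ for the $\sigma$-field generated by $X_s,\dots,X_t$, and let

$$\alpha(\mathscr F,\mathscr G)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathscr F,\ B\in\mathscr G\}.$$

We compare three coefficients:

$$\alpha(n)=\alpha(\mathscr F_{-\infty}^0,\mathscr F_n^\infty),\qquad \alpha(m,p)=\alpha(\mathscr F_{1-mp}^{0},\mathscr F_{p+1}^{2p}),\qquad \alpha^*(p)=\alpha(\mathscr F_{-p^4}^0,\mathscr F_p^{p+p^4}).$$

The series is strong mixing [Rosenblatt (1956)] if $\alpha(n)\to0$. The other two coefficients involve only finitely many observations.

DEFINITION 1.1 [Tran (1993)]. Given $g\ge0$ and $\chi(p)\downarrow0$, the series is *strong mixing in the locally transitive sense* (SMLT) if, for all $m,p\ge1$,

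$$\alpha(\mathscr F_0^0,\mathscr F_p^p)\le\chi(p)\quad\text{and}\quad\alpha(m,p)\le g(mp,p)\chi(p).\tag{1.1}$$

Truong and Stone (1992) obtained the optimal uniform rate for local average estimators under strong mixing. Tran (1993) obtained it for unbounded responses under the SMLT condition. His proof, like blocking arguments generally, compares only finite stretches of the series. This raises the question whether a hypothesis on finite blocks admits more series than strong mixing does, or already controls the whole past and future. We study this question for Gaussian series, where strong mixing has an exact description.

Let $z=e^{i\lambda}$ and $d\ell=d\lambda/2\pi$. By Kolmogorov and Rozanov (1960), Helson and Sarason (1967) and Sarason (1972, 1975), $X_t$ is strong mixing if and only if

$$d\mu=|P(z)|^2W\,d\ell,\qquad \log W\in\mathrm{VMO},\tag{1.2}$$

where $P$ is a polynomial whose zeros lie on the unit circle. Here VMO consists of the functions whose mean oscillation over an arc tends to zero uniformly with the length of the arc. Rates of mixing are treated by Ibragimov and Rozanov (1978), and Bradley (2005) gives a survey. Those results concern the infinite past and future. Correlations between finite blocks have been bounded under assumptions on the spectral density, for example by Bai, Taqqu and Zhang (2016). Our problem is the converse one, and we do not assume that a density exists.

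Regard measures on the circle as periodic measures on the line, and put $M(x,t)=\mu[x-t,x+t]$.

DEFINITION 1.2. A point $x$ is a *flat zero* of $\mu$, or zero of infinite order, if $M(x,t)=O(t^K)$ as $t\to0$ for every $K$. A finite measure $\nu$, positive on all arcs, is *asymptotically uniform* if $\nu(I)/\nu(I')\to1$ uniformly over adjacent arcs $I,I'$ whose common length tends to zero.

Asymptotically uniform measures are also called symmetric [see Gardiner and Sullivan (1992)]. They may be singular.

We show that the passage from $\alpha(1,p)\le\chi(p)$ to strong mixing can fail in only two ways. Either $\mu$ has a flat zero, or $\sum\chi(p)^2/p$ diverges. Each of these obstructions occurs without the other.

The square summability threshold has its origin in Carleson (1967), whose result on ratios of adjacent arcs is the second half of Lemma 3.8. We also use tangent measures in the manner of Preiss (1987), and the duality argument of Helson and Szegő (1960) and Helson and Sarason (1967). To our knowledge, the new steps are the recovery of the polynomial in (1.2) from finite blocks, its removal without loss of rate, and an induction on the variance of added white noise.

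Section 2 states the results. Section 3 contains the lemmas and the proofs of Theorems 2.1–2.3. The Appendix lists the classical facts used and verifies the counterexamples, one of which follows.

EXAMPLE 1.1. Let $\varepsilon_t$ be independent standard normal variables and let

$$X_t=\sum_{n\ge0}h_n\varepsilon_{t-n},\qquad \sum_{n\ge0}h_nz^n=\exp\{-(1-z)^{-1/9}\}.$$

This series is SMLT with $g\equiv1$ and with $\chi$ decreasing faster than every power. It is not strong mixing.

## 2. Assumptions and main results

Throughout, $X_t$ is a Gaussian series as in Section 1. Each theorem specifies which of the following assumptions it uses.

ASSUMPTION 1. The measure $\mu$ has no flat zero.

ASSUMPTION 2. The sequence $\chi$ is positive and nonincreasing, and $\sum_p\chi(p)^2/p<\infty$.

REMARK 2.1. Assumption 1 is necessary for strong mixing. Indeed, (1.2) and the John–Nirenberg inequality give $\int W^{-1}d\ell<\infty$. For every arc $I$ we then have $(\int_I|P|\,d\ell)^2\le\mu(I)\int W^{-1}d\ell$, which excludes flat zeros.

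THEOREM 2.1. *Suppose Assumption 1 holds.*

(i) *If $\alpha(1,p)\le\chi(p)$ for all $p$, where $\chi$ satisfies Assumption 2, then $X_t$ is strong mixing. Moreover, for some $C$ not depending on $n$,*

$$\alpha(n)\le C\Big(\sum_{p\ge n/16}\chi(p)^2/p\Big)^{1/2}.\tag{2.1}$$

(ii) *If $\sup_m\alpha(m,p)\to0$, at any rate, then $X_t$ is strong mixing.*

THEOREM 2.2. *If $\alpha^*(p)\le\chi(p)$ for all $p$, where $\chi$ satisfies Assumption 2, then $X_t$ is strong mixing and (2.1) holds. No assumption on $\mu$ is required.*

THEOREM 2.3. *The following are equivalent:*

(i) *Assumption 1 holds and $\alpha(1,p)\to0$.*

(ii) *$d\mu=|P|^2d\nu$, where $P$ is a polynomial with all its zeros on the unit circle and $\nu$ is asymptotically uniform.*

THEOREM 2.4. (i) *Let $0<\chi\le1$ be nonincreasing with $\sum\chi(p)^2/p=\infty$. There is a stationary Gaussian series which satisfies Assumption 1 and $\alpha(1,p)\le\chi(p)$ for all $p$, and whose spectral measure is singular. It is therefore not strong mixing.*

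(ii) *The series of Example 1.1 is SMLT with $g\equiv1$ and $\chi(p)=C\exp(-cp^{1/10})$ for some $c,C>0$. It is not strong mixing.*

REMARK 2.2. A Gaussian series is thus strong mixing if and only if it is SMLT with $g\equiv1$ and has no flat zero. For each $\rho>0$, the following three statements are also equivalent:

- $\alpha(n)=O(n^{-\rho})$;
- $\alpha^*(p)=O(p^{-\rho})$;
- $\alpha(1,p)=O(p^{-\rho})$ and $\mu$ has no flat zero.

REMARK 2.3. Tran (1993) takes $g(mp,p)\le C(mp+p)^a(mp)^bp^b$ and $\chi(p)=O(p^{-\rho})$. The hypotheses of his theorem force $\rho>a+2b$. A Gaussian series satisfying these bounds and Assumption 1 therefore has $\alpha(n)=O(n^{a+2b-\rho})$. So every Gaussian series that his conditions add to the strong mixing ones has a flat zero, and Example 1.1 shows that such series exist.

REMARK 2.4. We do not know the smallest exponent that can replace 4 in Theorem 2.2. Example 1.1 shows that it is not 1. We make no claim about the strong mixing coefficients of vector valued or non-Gaussian series.

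## 3. Preliminaries and proofs of the main results

The letters $c,C$ denote positive constants that may change. The *spectrum* of a trigonometric polynomial is its set of frequencies. A *polynomial* has only nonnegative frequencies. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and identify a weight $W$ with the measure $W\,d\ell$.

Let $r(\mu,n)$ be the least constant such that

$$\Big|\int uvz^n\,d\mu\Big|\le r(\mu,n)\|u\|_\mu\|v\|_\mu$$

for all polynomials $u,v$. Let $r_1(p)$ be the cosine of the angle in $L^2(\mu)$ between the spans of the frequencies $(-p,0]$ and $(p,2p]$. Define $r_\infty(p)$ likewise, with $(-\infty,0]$ as the first set. By Lemma A.1(a), these quantities are comparable to $\alpha(n)$, $\alpha(1,p)$ and $\sup_m\alpha(m,p)$, respectively.

A *kernel of scale $p$* is the periodization of $p\varphi(p\,\cdot)$ for a fixed Schwartz function $\varphi$. For every $K$ it is bounded by $C_Kp(1+p|\lambda|)^{-K}$, where $|\lambda|$ is distance on the circle.

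The notation $M(x,t)$ will refer to the positive measure under discussion. A nonzero measure is *doubling* if $M(x,2t)\le CM(x,t)$ for all $x,t$. In that case, for some $\theta<1$ and all large $K$,

$$M(x,2^{-i}t)\le C\theta^iM(x,t),\qquad \int(1+p|\lambda-x|)^{-K}d\mu(\lambda)\le CM(x,1/p).\tag{3.1}$$

Define the rescaled measures $\mu_{x,t}(A)=\mu(x+tA)/M(x,t)$ on the line. If $\nu$ is asymptotically uniform, comparison of equal subarcs shows that $\nu$ is doubling and has no atoms. It also shows that $\nu_{x,t}\to dy/2$ as $t\to0$, uniformly in $x$. By doubling, this convergence extends to continuous, rapidly decreasing test functions.

LEMMA 3.1. *If $N\ge8$ and $Q\ge0$ is a trigonometric polynomial of degree at most $N/4$, then*

$$\Big|\int Qz^Nd\mu\Big|\le r_1(\lfloor N/2\rfloor)\int Q\,d\mu .$$

PROOF. By the Fejér–Riesz theorem, $Q=|u|^2$ for a polynomial $u$ of degree at most $N/4$. With $p=\lfloor N/2\rfloor$, the spectra of $u$ and $z^Nu$ lie in $[0,p)$ and $[2p,3p)$. $\square$

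LEMMA 3.2. *Suppose $r_1(p)\to0$. Let $t_n\to0$, and suppose that for fixed $B,D$,*

$$M(x_n,Rt_n)\le BR^DM(x_n,t_n)\quad\text{for all }R\ge1.\tag{3.2}$$

*Then a subsequence of $\mu_{x_n,t_n}$ converges on all bounded intervals to $q(y)\,dy$. Here $q\ge0$ is an algebraic polynomial of degree at most $D-1$ with $\int_{-1}^1q=1$.*

PROOF. Pass to a vague limit $\tau$. By (3.2), $\tau$ is tempered and integrals of continuous, rapidly decreasing functions converge.

Fix $\xi>0$ and a real Schwartz function $G$ whose Fourier transform is supported in $[-\xi/5,\xi/5]$. Convolving a multiple of $(1+|y|)^{-D-2}$ with a nonnegative function of the same kind gives a function $Q$ with the same restriction on its transform, and with

$$|G|\le Q\le C(1+|y|)^{-D-2}.$$

The periodizations of $(Q\pm G)((\lambda-x_n)/t_n)$ are nonnegative trigonometric polynomials of degree at most $\xi/(5t_n)$. Apply Lemma 3.1 to both with $N=\lfloor\xi/t_n\rfloor$, and subtract. In the limit, $\int G(y)e^{i\xi y}d\tau=0$.

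Thus the Fourier transform of $\tau$ is supported at the origin, so $\tau$ has a polynomial density. Since $\tau$ has no atoms, the masses of intervals converge. The bound on the degree follows from (3.2). $\square$

For a nonnegative $q(y)=\sum_{i\le D}q_iy^i$, put $m_q(s)=\int_{-s}^sq$. Equivalence of norms in finite dimensions gives

$$c_D\max_i|q_i|s^{i+1}\le m_q(s)\le C_D\max_i|q_i|s^{i+1}.\tag{3.3}$$

LEMMA 3.3. *If Assumption 1 holds and $r_1(p)\to0$, then $\mu$ is doubling.*

PROOF. Fix $x$, and choose an even $D\ge2$ with $\limsup_{t\to0}t^{-D}M(x,t)=\infty$. By (3.3), there is $B\ge2\cdot3^D$ such that

$$m_q(Rs)\le\tfrac12BR^{D-1}m_q(s)$$

for $R\ge1$, $s>0$ and every $q\ge0$ of degree at most $D-2$. Call a pair $(x',t)$ *good* if $M(x',Rt)\le BR^DM(x',t)$ for all $R\ge1$.

A nonnegative polynomial has even degree. Hence the limits in Lemma 3.2 along good pairs have degree at most $D-2$. Arguing by contradiction, we find $t_1>0$ such that every good pair with $t\le t_1$ satisfies

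$$M(x',Rt/B)\le BR^{D-1}M(x',t/B),\qquad 1\le R\le B.$$

For $R>B$ it follows that

$$M(x',Rt/B)\le B(R/B)^DM(x',t)\le BR^DM(x',t/B).$$

So $(x',t/B)$ is again good.

By the choice of $D$, there is $t\le t_1/2$ such that $s^{-D}M(x,s)\le2t^{-D}M(x,t)$ for all $s\ge t$. If $|x'-x|\le t$ and $R\ge1$, then

$$M(x',2Rt)\le M(x,3Rt)\le2(3R)^DM(x',2t).$$

Therefore $(x',2tB^{-i})$ is good for every $i\ge0$. This gives the doubling inequality at all small scales, uniformly near $x$. Finitely many such neighborhoods cover the circle. The remaining scales are covered because $\mu$ is periodic and has full support. $\square$

LEMMA 3.4. *Under the hypotheses of Lemma 3.3, $\mu$ has the form in Theorem 2.3(ii).*

PROOF. By Lemma 3.3, (3.2) holds for all sequences, with fixed $B$ and a fixed integer $D$. Let $A\ge B^2$ be a large constant. For integers $1\le j\le D$, let $S_j(x,t)$ be the statement

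$$M(x,At)\le A^{j+1/2}M(x,t).$$

The statement $S_D(x,t)$ always holds.

*Persistence.* Let $q$ be a limit from Lemma 3.2, and let $i$ maximize $|q_i|$. By (3.3),

$$m_q(A)\ge cA^{i+1}m_q(1),\qquad m_q(1/A)\ge cA^{-i-1}m_q(1),$$

with $c$ depending only on $D$. Take $A^{1/4}>1/c$. Then $m_q(A)\le A^{j+1/2}m_q(1)$ forces $i+1\le j$, and hence $m_q(1)\le A^{j+1/4}m_q(1/A)$. By Lemma 3.2, there is consequently $t_0>0$ such that

$$S_j(x,t)\Rightarrow S_j(x,t/A)\qquad\text{for all }x,\ j\text{ and }t\le t_0.\tag{3.4}$$

If $S_j(x,s)$ holds with $s\le t_0$, iteration gives

$$M(x,Rt)\le CR^{j+1/2}M(x,t),\qquad R\ge1,\ Rt\le s.\tag{3.5}$$

*Limits at a fixed point.* Fix $x$, and let $j$ be least such that $S_j(x,s)$ holds for some $s\le t_0$. By (3.5), any limit $q$ of $\mu_{x,t_n}$ has degree at most $j-1$.

Suppose the lowest term of $q$ has degree $i<j-1$. Then $m_q(As)<A^{i+3/2}m_q(s)$ for small $s$. So $S_{i+1}(x,st_n)$ holds for large $n$, contrary to the choice of $j$. Hence $j-1=2k(x)$ is even, and

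$$\mu_{x,t}\to(k(x)+\tfrac12)\,y^{2k(x)}dy\qquad\text{as }t\to0.\tag{3.6}$$

*Limits near a fixed point.* The density in (3.6) is continuous and positive at $\pm1$. Hence, for a small $\epsilon>0$, the statement $S_1(x',\epsilon|x'-x|)$ holds for all $x'\ne x$ sufficiently close to $x$. For these points $k(x')=0$. Thus $k$ is positive at only finitely many points of the circle. Moreover, (3.5) gives

$$\mu_{x_n,t_n}\to dy/2\quad\text{if }x_n\to x\text{ and }|x_n-x|/t_n\to\infty.\tag{3.7}$$

*Removal of the zeros.* Put $P(z)=\prod_x(z-e^{ix})^{k(x)}$. By (3.6), $\mu$ has no atoms. Let $d\nu=|P|^{-2}d\mu$, with no mass at the zeros of $P$.

Fix $x$ and put $L(s)=s^{-2k(x)}\mu[x-s,x+s]$. By (3.6), $L(s/2)\le2^{-1/2}L(s)$ for small $s$. Summing over dyadic annuli gives

$$\nu[x-\epsilon t,x+\epsilon t]\le C\epsilon^{1/2}L(t)$$

for small $t$ and $\epsilon\le1$. In particular, $\nu$ is finite. Together with (3.6), this bound shows that $\nu_{x,t}\to dy/2$.

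Finally, consider adjacent arcs of length $t_n\to0$ with common endpoint $x_n$. Passing to a subsequence, assume that $x_n\to x$ and that $|x_n-x|/t_n$ is bounded or tends to infinity. In the first case, the ratio of their $\nu$-masses tends to 1 because $\nu_{x,t_n}\to dy/2$. In the second it tends to 1 by (3.7), since the ratio of the maximum to the minimum of $|P|$ on the two arcs tends to 1. $\square$

The next lemmas keep track of rates. For a complex measure $\sigma$, let $\kappa(\sigma,p)$ be the least constant such that

$$\Big|\int F\,d\sigma\Big|\le\kappa(\sigma,p)\int|F|\,d|\sigma|$$

whenever $F$ has spectrum in $[p,8p]$.

In Lemmas 3.5–3.7, $|\sigma|$ is doubling and $K$ is fixed as in (3.1). Constants there depend only on the doubling constant. For $F$ of degree at most $8p$, the maximal function of Peetre (1975) is

$$F^*(x)=\sup_y|F(y)|(1+p|x-y|)^{-K}.$$

It satisfies $F^*(y)\le(1+p|x-y|)^KF^*(x)$. Consequently, the convolution of $F$ or $F^*$ with a kernel of scale $p$ is bounded by $CF^*$. The following lemma is a form of an inequality of Mastroianni and Totik (2000).

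LEMMA 3.5. $\int F^*d|\sigma|\le C\int|F|\,d|\sigma|$.

PROOF. The function $F'/p$ is the convolution of $F$ with a kernel of scale $p$. Hence $|F'|\le CpF^*$. If $y$ attains the supremum defining $F^*(x)$, then $F^*(y)=|F(y)|$. It follows that $|F|\ge|F(y)|/2$ within distance $c/p$ of $y$. By doubling,

$$F^*(x)\le C\int(1+p|x-\lambda|)^{-K}\frac{|F(\lambda)|}{M(\lambda,1/p)}\,d|\sigma|(\lambda).$$

Integrate with respect to $|\sigma|$ and use (3.1). $\square$

LEMMA 3.6. *Let $p\ge8$. Suppose $|\int Qz^Nd\sigma|\le\omega\int Q\,d|\sigma|$ for all $N\ge p$ and all trigonometric polynomials $Q\ge0$ of degree at most $p/4$. Then $\kappa(\sigma,p)\le C\omega$.*

PROOF. Let $F$ have spectrum in $[p,8p]$. A smooth partition of unity in frequency writes $F$ as a sum of a bounded number of terms $z^NG$, with $N\ge p$, $\deg G\le p/4$ and $|G|\le CF^*$.

Convolve a large multiple of $F^*$ with a nonnegative kernel of scale $p$ and degree at most $p/4$. This gives a trigonometric polynomial $Q$ with $|G|\le Q\le CF^*$ for every such term. Apply the hypothesis to $Q\pm\operatorname{Re}G$ and $Q\pm\operatorname{Im}G$, and then use Lemma 3.5. $\square$

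Fix a smooth function $\psi$ which is positive on $(1,2)$ and zero elsewhere. For $p\ge8$ put

$$E_{x,p}(\lambda)=\sum_k\psi(k/p)e^{ik(\lambda-x)}\Big/\sum_k\psi(k/p).$$

This function has spectrum in $(p,2p)$ and equals 1 at $x$. For every $K$ it is bounded by $C_K(1+p|\lambda-x|)^{-K}$.

LEMMA 3.7. *Let $d\sigma'=(z-e^{ix})\,d\sigma$. Suppose $\kappa(\sigma',p)\le\omega(p)$ for $p\ge8$, where $\omega$ is nonincreasing. Then $\kappa(\sigma,p)\le C\omega(p)$ for $p\ge8$.*

PROOF. If $H$ has spectrum in $[p,8p]$ and $H(x)=0$, then $H/(z-e^{ix})$ also has spectrum in $[p,8p]$. Therefore

$$\Big|\int H\,d\sigma\Big|\le\omega(p)\int|H|\,d|\sigma|.\tag{3.8}$$

Let $E_i=E_{x,2^ip}$. By (3.1), $\int|E_i|\,d|\sigma|\le C\theta^iM(x,1/p)$. So any $F$ with spectrum in $[p,8p]$ has the expansion

$$F=(F-F(x)E_0)+F(x)\sum_{i\ge0}(E_i-E_{i+1})$$

in $L^1(|\sigma|)$. Apply (3.8) to the first term, and apply it with $2^ip$ in place of $p$ to the $i$th difference. We obtain

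$$\Big|\int F\,d\sigma\Big|\le C\omega(p)\Big(\int|F|\,d|\sigma|+|F(x)|M(x,1/p)\Big).$$

Since $|F(x)|M(x,1/p)\le C\int F^*d|\sigma|$, Lemma 3.5 completes the proof. $\square$

Recall that a weight $W$ belongs to $A_2$ if the product of the averages of $W$ and $1/W$ over an arc is bounded uniformly over arcs. The least bound is its $A_2$ constant.

LEMMA 3.8. *If $\nu$ is asymptotically uniform and $\sum_i\kappa(\nu,2^i)^2<\infty$, then $\nu$ has a density in $A_2$.*

PROOF. Since $M(x,2t)/M(x,t)\to2$ uniformly as $t\to0$,

$$cR^{1/2}\le M(x,Rt)/M(x,t)\le CR^{3/2},\qquad R\ge1.\tag{3.9}$$

Let $I,I'$ be adjacent arcs of equal length comparable to $2^{-j}$. Let $e$ range over their three endpoints, and put $H=1_I-1_{I'}$. A smooth dyadic partition of the frequencies gives $H=2\operatorname{Re}\sum_{i\ge0}H_i$, where $H_i$ has spectrum in $[2^i,2^{i+2}]$. The real parts of the partial sums converge boundedly away from the endpoints.

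Both $H$ and the kernels defining $H_i$ have mean zero. Using the first fact for $i\le j$ and the second for $i>j$, we get

$$|H_i(\lambda)|\le C\min(1,4^{i-j})\sum_e(1+2^i|\lambda-e|)^{-K}.$$

By (3.1) and (3.9), $\int|H_i|\,d\nu\le C2^{-|i-j|/2}\nu(I\cup I')$. Consequently,

$$\frac{|\nu(I)-\nu(I')|}{\nu(I\cup I')}\le C\sum_i2^{-|i-j|/2}\kappa(\nu,2^i).\tag{3.10}$$

The right side is square summable in $j$ by Young's inequality. The left side is bounded away from 1 by doubling.

Now bisect an arbitrary arc repeatedly. Let $W_k$ be the step function equal to the average density of $\nu$ on each arc of generation $k$. On the two halves of such an arc, $W_{k+1}=W_k(1\pm a)$, where $|a|$ is the left side of (3.10). This step multiplies the average of $W_k^2$ there by $1+a^2$, and the average of $W_k^{-1}$ by $(1-a^2)^{-1}$.

The products over $k$ of the largest such factors are bounded, uniformly in the initial arc. Thus the martingale $W_k$ converges in $L^2$ to a density of $\nu$. Fatou's lemma gives the $A_2$ bound. $\square$

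LEMMA 3.9. *Let $|\sigma|$ have a density $W\in A_2$, and let $n$ be a power of 2. Suppose $\kappa(\sigma,p)\le\omega(p)$ for $p\ge n$, where $\omega$ is nonincreasing. Then, for all polynomials $U,V$,*

$$\Big|\int UVz^nd\sigma\Big|\le C\Big(\sum_{j\ge0}\omega(2^jn)^2\Big)^{1/2}\|U\|_W\|V\|_W,$$

*where $C$ depends only on the $A_2$ constant.*

PROOF. Let $U_j,V_j$ be the smooth partial sums of order $2^jn$ defined in Lemma A.1(b). Write $z^nUV=\sum_{j\ge0}F_j$, where $F_0=z^nU_0V_0$ and

$$F_j=z^n\{(U_j-U_{j-1})V_j+U_{j-1}(V_j-V_{j-1})\},\qquad j\ge1.$$

The spectrum of $F_j$ lies in $[p_j,8p_j]$, where $p_0=n$ and $p_j=(2^{j-1}+1)n$. Therefore

$$\Big|\int UVz^nd\sigma\Big|\le\Big(\sum_j\omega(p_j)^2\Big)^{1/2}\int\Big(\sum_j|F_j|^2\Big)^{1/2}W\,d\ell.$$

By the Cauchy–Schwarz inequality and Lemma A.1(b), the last integral is at most $C\|U\|_W\|V\|_W$. $\square$

The last lemma shows that, with long blocks, a moderate bound on the correlation between past and future implies a much smaller one.

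LEMMA 3.10. *Let $\chi$ satisfy Assumption 2. Let $w$ be a strictly positive trigonometric polynomial such that*

$$\Big|\int uvz^pw\,d\ell\Big|\le2\pi\chi(p)\|u\|_w\|v\|_w\tag{3.11}$$

*for all $p\ge1$ and all polynomials $u,v$ of degree at most $p^4$. There are absolute constants $n_0,C_0$ such that, if $n\ge n_0$ is a power of 2 and $r(w,n)\le1/8$, then*

$$r(w,n)\le\epsilon_n:=C_0\Big\{\sum_{j\ge0}\big(\chi(2^{j-1}n)+(2^jn)^{-1/8}\big)^2\Big\}^{1/2}.$$

PROOF. All constants in this proof are absolute.

*Factorization.* We follow Helson and Sarason (1967). Write $w=|h|^2$ with $h$ outer. Every function in the Hardy space $H^1$ is a product of two $H^2$ functions of equal modulus. Hence the functional $G\mapsto\int Gz^n(\bar h/h)\,d\ell$ has norm at most $1/8$ on $H^1$.

By the Hahn–Banach theorem, $z^n\bar h/h$ is within $1/8$ of an element of $zH^\infty$. Multiplying by $z^{-n}h^2$ gives

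$$w(1+e)\in z^{1-n}H^\infty,\qquad |e|\le1/8.$$

Write $1+e=\exp(f_1+if_2)$ with real $f_1,f_2$ bounded by $1/4$. Let $\tilde f_2$ be the conjugate function. Multiplication by $\exp(\tilde f_2-if_2)\in H^1$ shows that the nonnegative function $w\exp(f_1+\tilde f_2)$ lies in $z^{1-n}H^1$. It is therefore a trigonometric polynomial of degree less than $n$. Thus

$$w=|P|^2W,\qquad W=\exp(-f_1-\tilde f_2),$$

where $P$ is a polynomial of degree less than $n$ with no zeros in the open unit disk.

By Lemma A.1(c), $W$ and $W^2$ have bounded $A_2$ constants. By Jensen's inequality, the average of $W^2$ on any arc is then at most $C$ times the square of the average of $W$.

*Approximate division by $P$.* Let $p\ge n$, $\tau=1-p^{-5/2}$ and $R(z)=P(z)/P(\tau z)$. For $|\zeta|\le1$ we have $|1-\zeta|\le\tau^{-1}|1-\tau\zeta|$. Hence $|R|\le\tau^{-n}$ on the circle. Since $R(0)=1$,

$$\int|R-1|^2d\ell=\int|R|^2d\ell-1\le Cp^{-3/2}.$$

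Let $T$ be the Taylor polynomial of $1/P(\tau z)$ of degree $\lfloor p^4/4\rfloor$. On $|z|=\tau^{-1/2}$ we have $|P(0)/P(\tau z)|\le(1-\sqrt\tau)^{-n}$. On $|z|=1$ we have $|P(z)/P(0)|\le2^n$. Cauchy's estimates give, on the unit circle,

$$|PT-R|\le(4p^{5/2})^{p+1}\exp(-p^{3/2}/8)\le1/p,$$

provided $n_0$ is large. So $|PT|\le C$ and $\int|PT-1|^2d\ell\le Cp^{-3/2}$.

On an arc $I$ of length $2\pi/p$, the average of $|PT-1|^4$ is thus at most $Cp^{-1/2}$. The Cauchy–Schwarz inequality yields

$$\int_I|PT-1|^2W\,d\ell\le Cp^{-1/4}\int_IW\,d\ell.$$

Let $U$ be a polynomial of degree at most $p$. Multiply by $\sup_I|U|^2$, sum over a partition into such arcs, and apply Lemma 3.5 to $|U|^2$. This gives

$$\|U-UPT\|_W\le Cp^{-1/8}\|U\|_W.\tag{3.12}$$

*Conclusion.* Put $d\sigma=(\bar P/P)W\,d\ell$. Let $Q\ge0$ have degree $k\le p/4$, and let $N\ge p$. Write $Q=z^{-k}UV$, where $U,V$ are polynomials of degree at most $k$ with $|U|^2=|V|^2=Q$.

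We have $N-k\ge3p/4$, and the degrees of $UT$ and $VT$ are at most $(3p/4)^4$. So (3.11) applies to

$$\int(UT)(VT)z^{N-k}w\,d\ell=\int(UPT)(VPT)z^{N-k}d\sigma.$$

Combined with (3.12), it gives

$$\Big|\int Qz^Nd\sigma\Big|\le C\big(\chi(\lfloor p/2\rfloor)+p^{-1/8}\big)\int Q\,d|\sigma|.$$

By Lemma 3.6, $\kappa(\sigma,p)\le C(\chi(\lfloor p/2\rfloor)+p^{-1/8})$ for $p\ge n$. Now apply Lemma 3.9 with $U=Pu$ and $V=Pv$, where $u,v$ are arbitrary polynomials. $\square$

PROOF OF THEOREM 2.3. Lemma 3.4 shows that (i) implies (ii).

Suppose (ii) holds. Multiplying a doubling measure by $|z-e^{ix}|$ preserves doubling, because it changes the mass of an arc $I$ by a factor comparable to $|I|+\operatorname{dist}(x,I)$. Hence $\mu$ is doubling and has no flat zero.

Choose a Schwartz function $\varphi$ whose Fourier transform equals 1 on $[1,8]$ and vanishes at 0. If $F$ has spectrum in $[p,8p]$, then

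$$\int F\,d\nu=\int_{-\pi}^{\pi}F(x)\,p\,\nu[x-1/p,x+1/p]\Big(\int\varphi\,d\nu_{x,1/p}\Big)dx.$$

The inner integral tends to zero uniformly in $x$. So $|\int F\,d\nu|\le o(1)\int F^*d\nu$, and Lemma 3.5 gives $\kappa(\nu,p)\to0$.

Let $k=\deg P$, and let $u,v$ have spectra in $(p,2p]$ and $(-p,0]$. Then $u\bar v|P|^2$ has spectrum in $[p-k,3p+k]$. For large $p$, the Cauchy–Schwarz inequality gives $r_1(p)\le\kappa(\nu,p-k)\to0$. $\square$

PROOF OF THEOREM 2.1. In both parts, Theorem 2.3 gives $d\mu=|P|^2d\nu$. We take $P$ monic, of degree $k$.

(i) By Lemmas 3.1, 3.3 and 3.6, $\kappa(\mu,p)\le C\chi(\lfloor p/2\rfloor)$ for $p\ge8$. Since the zeros of $P$ lie on the circle, $P^2d\nu$ is a constant multiple of $z^kd\mu$. It therefore satisfies the same bound.

Remove the $2k$ linear factors of $P^2$ one at a time by Lemma 3.7. The total variation of each intermediate measure is doubling, as noted in the preceding proof. We obtain

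$$\kappa(\nu,p)\le C\chi(\lfloor p/2\rfloor),\qquad p\ge8.$$

By Assumption 2 and Lemma 3.8, $\nu$ has a density in $A_2$.

For large $n$, let $n'$ be the largest power of 2 not exceeding $n-k$, so that $n'>n/4$. Both $P$ and $z^k\bar P$ are polynomials of modulus $|P|$. Hence $r(\mu,n)\le r(\nu,n-k)\le r(\nu,n')$. By Lemma 3.9 and the monotonicity of $\chi$,

$$r(\mu,n)^2\le C\sum_{j\ge0}\chi(2^{j-1}n')^2\le C\sum_{p\ge n/16}\chi(p)^2/p.$$

Enlarging $C$ takes care of the remaining $n$, and (2.1) follows.

(ii) Here $r_\infty(p)\to0$. In particular, the projection of $X_0$ on the remote past is zero, so the series is purely nondeterministic. By Kolmogorov's criterion, $d\mu=|h|^2d\ell$ for an outer function $h\in H^2$. Write $d\nu=W\,d\ell$. In view of (1.2), it suffices to prove that $\log W\in\mathrm{VMO}$.

Multiplication by $\bar h$ is an isometry from $L^2(\mu)$ to $L^2(\ell)$. It maps the past onto the functions with nonpositive frequencies. If $u$ has spectrum in $(p,2p]$, then $u\bar h$ has no frequency above $2p$. It is therefore within $r_\infty(p)\|u\|_\mu$ in $L^2(\ell)$ of a function with spectrum in $[1,2p]$.

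Consequently $f=|uP|^2W$ is within $2r_\infty(p)\int f\,d\ell$ in $L^1(\ell)$ of a trigonometric polynomial of degree at most $2p$. Choose a Schwartz function $\varphi$ whose Fourier transform equals 1 on $[-2,2]$, and let $\varphi_p$ be its kernel of scale $p$. Then

$$\int|f-\varphi_p*f|\,d\ell\le Cr_\infty(p)\int f\,d\ell.\tag{3.13}$$

Take any sequence of pairs $(x,p)$ with $p\to\infty$, and let $u=E_{x,p}$. Let $W_p(y)$ be $W(x+y/p)$ divided by the average of $W$ over $[x-1/p,x+1/p]$. Then $W_p\,dy=2\nu_{x,1/p}\to dy$. Put

$$a_p(y)=|uP|^2(x+y/p)\Big/\prod_\zeta(|e^{ix}-\zeta|+1/p)^2,$$

where $\zeta$ runs over the zeros of $P$ with multiplicity.

For every $K$, $a_p(y)\le C_K(1+|y|)^{-K}$ on the period $|y|\le\pi p$. Along a subsequence, the normalized modulus of each linear factor of $P$ converges to 1 or to a function $|y-y_0|/(1+|y_0|)$. Also, $u(x+y/p)$ converges to a nonzero entire function. Thus $a_p\to a$ locally uniformly, where $a>0$ almost everywhere. Rescaling (3.13) gives

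$$\int_{-1}^1|a_pW_p-\varphi*(a_pW_p)|\,dy\to0.$$

The convolutions converge boundedly on $[-1,1]$ to $\varphi*a$. So $a_pW_p$ converges in $L^1[-1,1]$, and the limit must be its weak limit $a$. It follows that $W_p\to1$ in measure on $[-1,1]$.

The sequence was arbitrary. Hence, for each $\eta>0$ and every sufficiently short arc, $\log W$ is within $\eta$ of a constant on at least three quarters of the arc. Lemma A.1(d) gives $\log W\in\mathrm{VMO}$. $\square$

PROOF OF THEOREM 2.2. By Lemma A.1(a), $\mu$ satisfies (3.11) in place of $w\,d\ell$. So does $\ell$. The inequality is preserved by rotations of the measure and, by the Cauchy–Schwarz inequality, by sums and mixtures. It therefore holds for

$$w_\delta=\Phi_L*\mu+\delta,\qquad\delta>0,$$

where $\Phi_L$ is the Fejér kernel of degree $L$.

The numbers $\epsilon_n$ of Lemma 3.10 tend to zero and do not depend on $L$ or $\delta$. Fix a power of two $n\ge n_0$ with $\epsilon_n\le1/16$. The integral $\int uvz^nw_\delta\,d\ell$ does not depend on $\delta$. Hence

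$$r(w_\delta,n)\le\delta^{-1}\sup(\Phi_L*\mu),\qquad r(w_{\delta/2},n)\le2r(w_\delta,n).$$

For a large $\delta$, the first inequality and Lemma 3.10 give $r(w_\delta,n)\le\epsilon_n$. The second then gives $r(w_{\delta/2},n)\le1/8$, which Lemma 3.10 improves to $\epsilon_n$. By induction, $r(w_{2^{-i}\delta},n)\le\epsilon_n$ for every $i$.

For fixed polynomials $u,v$, let $i\to\infty$ and then $L\to\infty$. We obtain $r(\mu,n)\le\epsilon_n$, so the series is strong mixing. By Remark 2.1, Assumption 1 holds. Since $\alpha(1,p)\le\alpha^*(p)$, Theorem 2.1(i) yields (2.1). $\square$

## APPENDIX

Besides (1.2), we use the following classical results.

LEMMA A.1. (a) [Kolmogorov and Rozanov (1960).] *Let $r$ be the cosine of the angle between two closed subspaces of a centered Gaussian space. The coefficient $\alpha$ between the $\sigma$-fields they generate satisfies $\alpha\le r\le2\pi\alpha$. Complexifying the subspaces does not change $r$.*

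(b) [Muckenhoupt (1972); Kurtz (1980); see also García-Cuerva and Rubio de Francia (1985).] *Fix a smooth even $\phi$ which equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Let the smooth partial sum $S_Nf$ have Fourier coefficients $\phi(k/N)\hat f(k)$. A weight $W\in A_2$ is doubling, and*

$$\Big\|\sup_j|S_{2^j}f|\Big\|_W+\Big\|\Big(\sum_j|S_{2^{j+1}}f-S_{2^j}f|^2\Big)^{1/2}\Big\|_W\le C\|f\|_W.$$

*Both $C$ and the doubling constant are bounded in terms of the $A_2$ constant.*

(c) [Helson and Szegő (1960); Garnett (1981), Chapters III, IV and VI.] *If $f_1,f_2$ are real and bounded by 1, then $\exp(\tilde f_2-if_2)\in H^1$. Moreover, $\exp(f_1+\tilde f_2)\in A_2$, with an absolute bound on its constant.*

(d) [The John–Strömberg inequality; Strömberg (1979).] *Suppose that on every subarc $I$ of $I_0$, a measurable $f$ is within $\eta$ of some constant on at least three quarters of $I$. Then the mean oscillation of $f$ on $I_0$ is at most $C\eta$, with $C$ absolute.*

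(e) [Zygmund (1959), Chapter V.] *If $0\le a_j\le1$, the Riesz products $R_J=\prod_{j=1}^J(1+a_j\cos4^j\lambda)$ converge weakly to a probability measure. This measure is singular if $\sum a_j^2=\infty$.*

PROOF OF THEOREM 2.4. (i) Let $\mu$ be the Riesz product with $a_j=\chi(2\cdot4^j)/6$. It is even, and it is singular by Lemma A.1(e). The degree of $R_J$ is less than $(4/3)4^J$. The Fourier coefficients of $\mu$ and $R_J$ agree for $|k|\le2\cdot4^J$.

Given $p$, let $J\ge0$ be least with $2\cdot4^{J+1}>p$. Put $a=a_{J+1}\le\chi(p)/6$. Let $u,v$ have spectra in $(p,2p]$ and $(-p,0]$. Since $3p\le2\cdot4^{J+2}$, their norms and inner product are the same under $\mu$ as under $R_{J+2}$. They are orthogonal under $R_J$, whose degree is less than $p$. As $|R_{J+2}/R_J-1|\le3a$,

$$\alpha(1,p)\le r_1(p)\le\frac{3a}{1-3a}\le\chi(p).$$

To verify Assumption 1, let $N=4^J$. The Fejér kernel satisfies $\Phi_N(y)\le\min(2N,C/(Ny^2))$. So, for every $x$,

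$$N^{-1/7}\le(5/6)^J\le\Phi_N*R_J(x)=\Phi_N*\mu(x)\le2N\,M(x,N^{-1/4})+CN^{-1/2}.$$

Thus $M(x,N^{-1/4})\ge cN^{-8/7}$ for large $J$, and $x$ is not a flat zero.

(ii) Put $\gamma=1/9$, $c_1=\cos\pi\gamma$ and $h(z)=\exp\{-(1-z)^{-\gamma}\}$. The function $h$ is analytic off $[1,\infty)$ and satisfies

$$|h(z)|\le\exp(-c_1|1-z|^{-\gamma}).$$

The spectral measure $|h|^2d\ell$ has a flat zero at the origin. By Remark 2.1, the series is not strong mixing.

Define

$$\Lambda(c,n)=\min_{x>0}(cx^{-\gamma}+nx)=C_\gamma(cn^\gamma)^{1/(1+\gamma)}.$$

For fixed $c$ this is a multiple of $n^{1/10}$. Cauchy's formula on the disk of radius 2, slit along $[1,2]$, gives

$$|h_n|\le2^{-n}+\int_0^1\exp(-c_1x^{-\gamma})(1+x)^{-n}dx\le Ce^{-\Lambda(c_1,n)}.$$

For the last step, use $n\log(1+x)\ge nx-1/2$ when $x\le n^{-1/2}$, and $n\log(1+x)\ge\sqrt n/2$ otherwise. Consequently,

$$T_p:=\sum_{n\ge p}|h_n|\le Cp\,e^{-\Lambda(c_1,p)}.$$

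Let $S=\sum_{j=0}^{p-1}u_jX_{2p-j}$, with real $u_j$ and $\sum u_j^2=1$. By Young's inequality, the projection of $S$ on the span of $\{\varepsilon_t:t\le0\}$ has norm at most $T_p$. This span contains every $X_t$ with $t\le0$.

It remains to bound from below $(ES^2)^{1/2}=\|uh\|_\ell$, where $u=\sum u_jz^j$. Reversing the coefficients of $u$ does not change this norm. We may therefore assume that $\sum_{j\le p/2}u_j^2\ge1/2$.

The Taylor coefficients $d_n$ of $1/h$ are nonnegative. Up to order $p/2$, the coefficients of $u$ agree with those of $uh\sum_{n\le p/2}d_nz^n$. Hence, for $0<x<1$,

$$2^{-1/2}\le\|uh\|_\ell\sum_{n\le p/2}d_n\le\|uh\|_\ell\,(1-x)^{-p/2}\exp(x^{-\gamma}).$$

Take for $x$ the minimizer defining $\Lambda(1,p/2)$, which is of order $p^{-9/10}$. This gives $\|uh\|_\ell\ge ce^{-\Lambda(1,p/2)}$. Therefore

$$r_\infty(p)\le Cp\exp\{\Lambda(1,p/2)-\Lambda(c_1,p)\}.$$

Since $c_1=\cos(\pi/9)>0.93>2^{-1/9}$, the exponent is a negative multiple of $p^{1/10}$. Finally, the correlation of $X_0$ and $X_p$ is at most $CT_p$ in absolute value. Lemma A.1(a) now gives both inequalities in (1.1). $\square$

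## REFERENCES

BAI, S., TAQQU, M. S. and ZHANG, T. (2016). A unified approach to self-normalized block sampling. *Stochastic Process. Appl.* **126** 2465–2493.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

CARLESON, L. (1967). On mappings, conformal at the boundary. *J. Analyse Math.* **19** 1–13.

GARCÍA-CUERVA, J. and RUBIO DE FRANCIA, J. L. (1985). *Weighted Norm Inequalities and Related Topics.* North-Holland, Amsterdam.

GARDINER, F. P. and SULLIVAN, D. P. (1992). Symmetric structures on a closed curve. *Amer. J. Math.* **114** 683–736.

GARNETT, J. B. (1981). *Bounded Analytic Functions.* Academic, New York.

HELSON, H. and SARASON, D. (1967). Past and future. *Math. Scand.* **21** 5–16.

HELSON, H. and SZEGŐ, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* **51** 107–138.

IBRAGIMOV, I. A. and ROZANOV, Y. A. (1978). *Gaussian Random Processes.* Springer, New York.

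KOLMOGOROV, A. N. and ROZANOV, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5** 204–208.

KURTZ, D. S. (1980). Littlewood–Paley and multiplier theorems on weighted $L^p$ spaces. *Trans. Amer. Math. Soc.* **259** 235–254.

MASTROIANNI, G. and TOTIK, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* **16** 37–71.

MUCKENHOUPT, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* **165** 207–226.

PEETRE, J. (1975). On spaces of Triebel–Lizorkin type. *Ark. Mat.* **13** 123–130.

PREISS, D. (1987). Geometry of measures in $R^n$: Distribution, rectifiability, and densities. *Ann. of Math.* **125** 537–643.

ROSENBLATT, M. (1956). A central limit theorem and a strong mixing condition. *Proc. Nat. Acad. Sci. U.S.A.* **42** 43–47.

SARASON, D. (1972). An addendum to "Past and future." *Math. Scand.* **30** 62–64.

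SARASON, D. (1975). Functions of vanishing mean oscillation. *Trans. Amer. Math. Soc.* **207** 391–405.

STRÖMBERG, J.-O. (1979). Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. *Indiana Univ. Math. J.* **28** 511–544.

TRAN, L. T. (1993). Nonparametric function estimation for time series by local average estimators. *Ann. Statist.* **21** 1040–1057.

TRUONG, Y. K. and STONE, C. J. (1992). Nonparametric function estimation involving time series. *Ann. Statist.* **20** 77–97.

ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
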